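# A Square-Root Bound for Enumerating Expressions under a Monotone Weight Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bārzdiņš, Bārzdiņš, Apsītis and Sarkans enumerate the expressions which satisfy an input/output example in a finite algebra $\mathcal K$ and have monotone weight at most $l$. Their setup time is $O(|\mathcal K|\log l)$, and their step time for an expression $t$ is $O(|t|\log l)$. We study how far the step time can be reduced.

If expressions are written in full, the optimal step time $O(|t|)$ is attainable on a word RAM with the same setup time. If they may refer to shared pieces, then $N$ expressions over an acyclic algebra with $n$ elements can be listed in time $O((|\mathcal K|+n\sqrt N)\log l+N)$.

For $N=O(n^2)$, every algorithm which treats the weight function as a black box needs $\Omega(n\sqrt N)$ evaluations in the worst case. Hence a step time $\Delta$ well below $n$ requires setup time $\Omega(n^2/\Delta)$. For one fixed, constant-time weight function, this trade-off cannot be improved by a polynomial factor unless the Strong Exponential Time Hypothesis fails. Listing the expressions in order of weight can require $\Omega(nN)$ black-box evaluations.

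## 1 Introduction

To synthesize an expression from input/output examples is to search for a term with prescribed values. There are usually many such terms, so one lists the simple ones and tests them further. In [1] simplicity may be measured by any weight which is computed from the leaves upwards by monotone functions. After a setup of $O(|\mathcal K|\log l)$ steps, each term $t$ of weight at most $l$ is found in $O(|t|\log l)$ steps. How much of this work per term is necessary?

Finding one lightest term is Knuth's grammar problem [9]; a recent improvement is given in [13]. Algorithms for the $N$ lightest terms were developed for parsing by Jiménez and Marzal [8], Huang and Chiang [6], and Büchse et al. [2]. The algorithm of [6] admits general monotone weights. Like that of [1], it has a worst-case cost per term which grows with the size of the terms.

For paths with additive weights much more is known. Eppstein [4] lists paths, in an implicit form, in constant time each after a nearly linear setup. His method relies on the fact that a detour adds the same amount to every path which takes it. General monotone weights lack this property, and we know of no corresponding result for them.

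A different saving is possible, and it can be seen in the example of [1]. There the task is to obtain 3 from $x_1=1$ and $x_2=2$ with at most two functional symbols. The nine answers are the results of placing one of the terms

$$x_2,\qquad s(x_1),\qquad +(x_1,x_1)$$

into one of the contexts

$$s(\Box),\qquad +(x_1,\Box),\qquad +(\Box,x_1).$$

Thus six pieces describe nine answers, and each piece has to be weighed only once. A similar square-root effect is familiar from selection in sorted matrices [5].

In this paper we show that such a saving is available for every monotone weight function, and that in general no larger one is. If the algebra has $n$ elements and the depths of the $N$ listed terms sum to $H$, then time $O((|\mathcal K|+\sqrt{nH})\log l+N)$ suffices for output in a compact form. The same method removes the factor $\log l$ from the step time of [1] on a word RAM, without increasing the setup time.

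Section 3 contains the lower bounds. They are unconditional for black-box weight functions, and conditional for a fixed one. Section 4 contains the algorithm, and Section 5 treats several examples.

## 2 Definitions and notations

The setting is that of [1]. A finite signature $\Sigma$ is fixed. A *$\Sigma$-algebra* $\mathcal K$ is a finite set of equalities $f(v_1,\dots,v_r)=v_0$ with different left sides. Their number is $|\mathcal K|$. The number of elements occurring in them is denoted by $n$, so $n=O(|\mathcal K|)$. We call $\mathcal K$ *acyclic* if the arcs from the arguments of its equalities to their right sides form no directed cycle.

A *weight function* $w$ gives weight 0 to variables and satisfies

$$w(f(t_1,\dots,t_r))=\tilde f(w(t_1),\dots,w(t_r)).$$

The *auxiliary functions* $\tilde f$ act on nonnegative integers and obey two axioms:

- **A1.** The value of $\tilde f$ is greater than each of its arguments.
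- **A2.** $\tilde f$ is nondecreasing in each argument.

The input consists of $\mathcal K$, an example $(\langle a_1,\dots,a_k\rangle,b)$ with distinct $a_i$, and a limit $l\ge2$. The *value* of a term is computed in $\mathcal K$ with $x_i=a_i$, and may be undefined. A *solution* is a term of value $b$ and weight at most $l$. The number of solutions is denoted by $N$.

The *size* $|t|$ of a term is the number of its symbols. Its *depth* is the number of symbols on a longest branch. By A1 a solution has depth at most $l+1$. In an acyclic algebra it also has depth at most $n$.

An enumeration has *setup time* $S$ and *step times* $T_i$ if the first solution is printed within time $S+T_1$, and the $i$th within time $T_i$ after the previous one. Repetitions are forbidden. Reporting the end counts as one more step. So if all step times are at most $\Delta$, the total time is at most $S+(N+1)\Delta$.

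Solutions may be printed *in full* or *in compact form*. In compact form the algorithm also prints definitions of terms and of terms with one hole. Each definition and each solution is a record of $O(1)$ words, which may refer to earlier definitions. The time for printing definitions is counted. Our lower bounds hold for any notation from which the terms can be recovered without knowing $w$.

Algorithms run on a word RAM with the usual arithmetic and Boolean operations. A word can hold $l+1$ and any address in use. An auxiliary function is evaluated in constant time, and values above $l$ may be replaced by $l+1$.

A *black-box algorithm* must work for every weight function. It learns about $w$ only by evaluating auxiliary functions at arguments of its choice. If it is randomized, its whole output must be correct with probability at least $2/3$.

## 3 Lower bounds for one example

### 3.1 Black-box weight functions

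In this subsection $\Sigma$ consists of four unary symbols $s,g,f,f'$, and there is one variable $x$.

**Theorem 1.** *For all $1\le h\le d$ there are an acyclic algebra with $n,|\mathcal K|=\Theta(d)$, an example, a limit $l=O(d^2)$ and a weight function with the following properties. There are $N=h(h+1)/2$ solutions, each of depth $\Theta(d)$. Every black-box algorithm which enumerates them makes at least $dh/3=\Omega(n\sqrt N)$ evaluations in expectation.*

*Proof.* We use the standard block sensitivity argument [10] in the following form.

**Lemma 2.** *Fix an input. Let the weight functions $w_1,\dots,w_R$ differ from $w$ on pairwise disjoint sets of evaluations. Suppose that, for each $z$, no output is correct for both $w$ and $w_z$. Then a black-box algorithm makes at least $R/3$ evaluations in expectation under $w$.*

Indeed, run the algorithm under $w$ and under $w_z$ with the same random bits. An output correct for $w$ has probability at least $2/3$ in the first run and at most $1/3$ in the second. So with probability at least $1/3$ the first run makes an evaluation on which $w$ and $w_z$ differ. Summing over $z$ proves the lemma.

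Take elements $p_0,\dots,p_{h-1}$, $v_0,\dots,v_d$, $q_0,\dots,q_{h-1}$ and $b$, all different except that $q_0=v_d$. The equalities, for all indices in range, are

$$s(p_i)=p_{i+1},\quad g(p_i)=v_0,\quad f(v_k)=v_{k+1},\quad s(q_j)=q_{j+1},\quad g(q_j)=b.$$

The example is $(\langle p_0\rangle,b)$. The terms of value $b$ are

$$T_{ij}=g\,s^j f^d g\,s^i x\qquad(0\le i,j<h).$$

Put $\tilde f(p)=p+h$, and let the other auxiliary functions be $p+1$. Put $l=dh+h+1$. Then $w(T_{ij})=dh+i+j+2$, so $T_{ij}$ is a solution exactly when $i+j\le h-1$.

For $1\le z\le dh$, obtain $w_z$ by increasing the single value $\tilde f(z)$ by one. Both axioms still hold. Write $z=1+i+kh$ with $0\le i<h$ and $0\le k<d$. The subterm $f^k g\,s^i x$ has weight $z$. Hence $T_{i,h-1-i}$ has weight $l$ under $w$ and weight $l+1$ under $w_z$. Lemma 2 applies with $R=dh$. □

**Corollary 3.** *Suppose that a deterministic black-box algorithm has setup time at most $S$ and step time at most $\Delta$ on all inputs of Theorem 1 with a given $d$. If $1\le\Delta\le d/12$, then $S\ge d^2/(144\Delta)$.*

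*Proof.* Take $h=\lfloor d/(12\Delta)\rfloor\ge d/(24\Delta)$. Since $N+1\le2h^2$, we have $S\ge dh/3-2h^2\Delta\ge dh/6$. □

In particular, with the setup time of [1] the step time must be $\Omega(|t|/\log l)$ on some of these inputs, whatever notation is used for the output.

One might wish to receive the simplest solutions first. Then even the square-root saving is lost.

**Theorem 4.** *For all $1\le k\le d$ there are an acyclic algebra with $n,|\mathcal K|=\Theta(d)$, an example, a limit and a weight function with $N=2^{k+1}$ solutions, for which every black-box algorithm printing the solutions in order of nondecreasing weight makes at least $dN/6$ evaluations in expectation.*

*Proof.* Take elements $p_0,\dots,p_k=v_0,v_1,\dots,v_d=b$ and the equalities

$$s(p_i)=p_{i+1},\quad g(p_i)=p_{i+1},\quad f(v_j)=v_{j+1},\quad f'(v_0)=b.$$

The example is $(\langle p_0\rangle,b)$, and $l=(d+2)N$. Put

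$$\tilde s(p)=2p+2,\quad \tilde g(p)=2p+4,\quad \tilde f(p)=p+N,\quad \tilde f'(p)=p+dN+1.$$

The $N/2$ terms $u$ of value $v_0$ have the weights $N-2,N,\dots,2N-4$. Each gives two solutions, $f^du$ and $f'u$, and the first is lighter by one.

The $dN/2$ numbers $z=w(u)+jN$ with $0\le j<d$ are even and distinct. Obtain $w_z$ by setting $\tilde f(z)=\tilde f(z+1)=z+N+2$. Both axioms still hold. Under $w_z$ the terms $f^du$ and $f'u$ remain solutions, but now the first is heavier by one. Apply Lemma 2. □

### 3.2 A fixed weight function

In [1] the weight function is fixed, so an algorithm could exploit a description of it. Under a standard hypothesis, this does not help in general. Take a unary symbol $s$ and binary symbols $+$ and $*$. Define $w^*$ by

$$\tilde s(p)=p+1,\qquad \tilde+(p,q)=p+q+1,\qquad \tilde*(p,q)=p+q+1+\chi(p,q).$$

Here $\chi(p,q)=1$ if the bitwise conjunction of $p$ and $q$ is zero, and $\chi(p,q)=0$ otherwise. These functions satisfy A1 and A2 and are computable in constant time.

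The *orthogonal vectors problem* asks whether two sets $U,V\subseteq\{0,1\}^m$, of $M$ vectors each, contain vectors $u\in U$ and $y\in V$ with no common 1. We use the following known fact [12, 7]. If there is an $\varepsilon>0$ such that, for every constant $C$, the problem with $m\le C\log M$ can be solved in time $O(M^{2-\varepsilon})$, then the Strong Exponential Time Hypothesis (SETH) is false.

**Theorem 5.** *Let $\sigma\ge1$, $\delta\ge0$ and $\sigma+\delta<2$. Suppose that for $w^*$ and acyclic algebras the solutions can be enumerated deterministically in compact form with setup time $|\mathcal K|^\sigma(\log l)^{O(1)}$ and step time $|\mathcal K|^\delta(\log l)^{O(1)}$. Then SETH is false.*

*Proof.* Read vectors as binary numbers, and let $V=\{y_1,\dots,y_M\}$. Let $E$ be the least power of two greater than $M+1$, and let $B=2^mE$. Split $U$ into $O(M/h)$ groups of at most $h=\lceil M^{(\sigma-\delta)/2}\rceil$ vectors. We build one algebra for each group $U'$.

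The variable has value $c_0$. For each number $z>0$ needed below we introduce an element $c_z$, recursively, by

$$+(c_{(z-1)/2},c_{(z-1)/2})=c_z\quad(z\text{ odd}),\qquad +(c_{z-1},c_0)=c_z\quad(z\text{ even}).$$

Exactly one term has value $c_z$, and its weight is $z$. The remaining equalities are

$$\begin{aligned}
s(c_{uE})&=v_0 &&(u\in U'),\\
*(v_{j-1},c_{y_jE})&=v'_j &&(1\le j\le M),\\
+(v'_j,c_{B-y_jE-2})&=v_j &&(1\le j\le M),\\
+(v_M,c_{B-u'E})&=b &&(u'\in U').
\end{aligned}$$

The algebra is acyclic and has $O(M\log M)$ equalities.

A term of value $v_j$ is determined by its choice of $u$. We claim that its weight is

$$jB+uE+1+\pi_j(u),$$

where $\pi_j(u)$ counts the vectors among $y_1,\dots,y_j$ orthogonal to $u$. This follows by induction on $j$. Since $1+\pi_j(u)<E$, the conjunction of this weight with $y_{j+1}E$ is zero exactly when $u$ is orthogonal to $y_{j+1}$. The next two symbols add $B+1$ in that case, and $B$ otherwise.

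A term of value $b$ is therefore determined by a pair $(u,u')$, and has weight

$$(M+1)B+2+(u-u')E+\pi_M(u).$$

Put $l=(M+1)B+2$. The term is a solution exactly when either $u<u'$, or $u=u'$ and $\pi_M(u)=0$. So there are $|U'|(|U'|+1)/2$ solutions if and only if no vector of $U'$ is orthogonal to a vector of $V$.

We count the solutions for every group. Since $\log l=O(\log M)$, the time is, up to powers of $\log M$,

$$(M/h)\,(M^\sigma+h^2M^\delta)=O\big(M^{1+(\sigma+\delta)/2}\big).$$

The exponent is less than 2 and does not depend on $C$. □

## 4 Synthesis from one example

Let $t_1,t_2,\dots$ be the solutions in the order in which they are printed. Let $H_i$ be the sum of the depths of $t_1,\dots,t_i$.

**Theorem 6.** *For every fixed signature there are deterministic black-box algorithms on the word RAM which enumerate the solutions*

*(a) in full, with setup time $O(|\mathcal K|\log l)$ and $i$th step time $O(|t_i|)$;*

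*(b) in compact form, so that for every $0\le i\le N$ the solution $t_{i+1}$ is printed, or the end is reported, within total time*

$$O\big((|\mathcal K|+\sqrt{nH_i}\,)\log l+i\big).$$

On the inputs of Theorem 1 we have $\sqrt{nH_N}=\Theta(dh)$. There the bound in (b) is optimal up to the factor $\log l$.

*Proof.* Put $\lambda=\lceil\log_2(l+1)\rceil$. We describe one algorithm with an integer parameter $\kappa$, where $1\le\kappa\le\lambda$. Part (a) uses $\kappa=\lambda$, and part (b) uses $\kappa=1$. Each variable is treated as a symbol of arity 0 and weight 0, with the equality $x_i=a_i$. All equalities are numbered.

A *context for* an element $v$ is a term with one hole $\Box$ which has value $b$ when the hole has value $v$. Its *capacity* is the greatest weight of the hole for which the whole term has weight at most $l$. This corresponds to the maximal weight of a subterm in [1].

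We consider only terms which have a value and weigh at most $l$, and only contexts whose capacity exists. Both kinds are called *objects*. By A1 there are finitely many. A term $t$ of value $v$ and a context $C$ for $v$ *match* if $w(t)\le\operatorname{cap}(C)$, that is, if $C[t]$ is a solution.

Let $f(v_1,\dots,v_r)=v_0$ be an equality, let $u_p$ be a term of value $v_p$ for each $p$, and let $C$ be a context for $v_0$.

- The term $f(u_1,\dots,u_r)$ has the *parts* $u_1,\dots,u_r$.
- The context $C[f(u_1,\dots,\Box,\dots,u_r)]$ for $v_q$, with the hole in place $q$, has the *parts* $C$ and $u_p$ for $p\ne q$.

Every object arises in exactly one such way, except the context $\Box$ for $b$, which has capacity $l$ and no parts. In the second case the capacity is the greatest $x$ with

$$\tilde f(w(u_1),\dots,x,\dots,w(u_r))\le\operatorname{cap}(C).\tag{1}$$

It is less than $\operatorname{cap}(C)$, and binary search finds it in time $O(\lambda)$, as in [1, Lemma 3].

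### 4.1 Ranks of terms and contexts

For each $v$ we arrange the terms of value $v$ in a list by increasing weight. We arrange the contexts for $v$ in another list by decreasing capacity. The place of an object in its list, counted from 1, is its *rank*.

The *name* of an object consists of the number of its equality, the place $q$ if it is a context, and the ranks of its parts. Ties in a list are broken by the lexicographic order of names. This defines the ranks by induction, first for terms by increasing weight and then for contexts by decreasing capacity. The context $\Box$ has rank 1.

The *index* of a term is its rank. The index of a context of rank $c$ is $\kappa(c-1)+1$. The *grade* of an object $X$ is

$$\gamma(X)=\lceil\operatorname{index}(X)/\kappa\rceil.$$

Thus each grade has room for $\kappa$ terms and one context. This compensates for the higher cost of computing capacities. For $\kappa=1$, rank, index and grade coincide.

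**Lemma 7.** *(i) If $X$ matches $Y$, then every object before $X$ in its list matches $Y$.*

*(ii) Replacing a part of $X$ by an earlier object of that part's list gives an object before $X$.*

*(iii) Neither the rank nor the grade of a part exceeds that of the whole.*

*Proof.* Statement (i) is immediate. In (ii), by A2, the weight does not grow or the capacity does not fall, and the name becomes smaller. By (ii), a part of rank $c$ yields $c-1$ different objects before $X$. This proves (iii) for ranks.

For grades, (iii) is then clear if the part and the whole are of the same kind. Otherwise the part is a term, whose grade is at most its rank, and the whole is a context, whose grade equals its rank. □

A position $\pi$ in a solution splits it into a subterm $t_\pi$ and a context $C_\pi$. Call the position *heavy* if $\gamma(t_\pi)>\gamma(C_\pi)$.

**Lemma 8.** *A solution of rank at most $\kappa$ has no heavy position. In every other solution the heavy positions form one path starting at the root.*

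*Proof.* By Lemma 7(iii), on moving towards the root $\gamma(t_\pi)$ does not fall and $\gamma(C_\pi)$ does not grow. So the ancestors of a heavy position are heavy. The root is heavy exactly when the solution has grade greater than 1.

Suppose that neither of two positions $\pi,\pi'$ is an ancestor of the other. Then $t_{\pi'}$ is reached from $C_\pi$ by repeatedly taking parts, and so is $t_\pi$ from $C_{\pi'}$. If both positions were heavy, we would have

$$\gamma(t_\pi)>\gamma(C_\pi)\ge\gamma(t_{\pi'})>\gamma(C_{\pi'})\ge\gamma(t_\pi),$$

which is impossible. □

The lowest heavy position is called the *centre* of the solution. An object is called *useful* if it matches an object of at least its own grade. By Lemma 7(i), the useful objects form an initial segment of each list.

**Lemma 9.** *The parts of a useful object are useful.*

*Proof.* Let $f(u_1,\dots,u_r)$ be useful and of grade $c$. It matches the first $c$ contexts $C$ for its value. Then $u_q$ matches the $c$ different contexts $C[f(u_1,\dots,\Box,\dots,u_r)]$. One of them has grade at least $c$, and $c\ge\gamma(u_q)$.

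Now let $C[f(u_1,\dots,\Box,\dots,u_r)]$ be useful and of grade $c$. It matches the first $a=\kappa(c-1)+1$ terms with the value of its hole. Put these terms into the hole in turn.

- We obtain $a$ different terms which match $C$. One of them has rank at least $a$, hence grade at least $c\ge\gamma(C)$.
- For each part $u_p$ we obtain $a$ different contexts which match $u_p$. One of them has grade at least $a\ge c\ge\gamma(u_p)$. □

### 4.2 Construction of the tables

An initial segment of each list is kept in a table. An entry holds the name of an object and its weight or capacity. Together they form a *key* of $O(1)$ words which determines the order in the list. Tables are extended on demand by the lazy method of [8, 6], applied here to contexts as well as to terms.

Call an object *initial* if all its parts have rank 1. The *origin* of any other object is obtained by lowering by one the last rank in its name which exceeds 1. By Lemma 7(ii), an object comes after its origin.

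**Setup.** First compute the least weight of a term of each value, in time $O(|\mathcal K|\lambda)$, by [9] or [1, Lemma 2].

Next compute the greatest capacity of a context for each element. By A2 it suffices to use lightest terms $u_p$ in (1). Each equality and place $q$ then give an arc from $v_0$ to $v_q$. The arc transforms a capacity by a nondecreasing map whose value is less than its argument. So Dijkstra's algorithm applies, starting with capacity $l$ at $b$ and settling the greatest capacity first. It makes $O(|\mathcal K|)$ binary searches and queue operations. There are at most $l+1$ different priorities, so each operation costs $O(\lambda)$.

The keys of all initial objects can now be computed. Generate them in order of their names, and sort those of each list by a stable binary radix sort on weight or capacity. The least one is the first entry of the table. The whole setup takes time $O(|\mathcal K|\lambda)$.

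**Extension.** Each list also has a priority queue, empty at first. The procedure $\mathrm{Next}(X)$ returns the successor of a tabulated object $X$ in its list. If the successor is already tabulated, or is known not to exist, this takes constant time. Otherwise we call the request *new*, and proceed as follows.

1. For each part $Y$ of $X$, call $\mathrm{Next}(Y)$. If the successor exists, substitute it for $Y$ in $X$ and compute the weight or capacity. If the result is an object whose origin is $X$, insert it into the queue.
2. Among the queue and the unused initial objects of the list, find the least object and move it to the table. If there is none, mark the list as finished.

The true successor of $X$ is either initial or has its origin in the table. It is therefore available in step 2, and it is the least object available. So the procedure is correct.

A new request always concerns the last entry of a table, and nested requests concern its parts, their parts, and so on. Hence the recursion terminates, and it never extends a table whose extension is already in progress. Lemmas 7(iii) and 9 give the property we need:

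> (∗) If $X$ is useful and has grade at most $J$, then the same holds for the argument of every request nested in $\mathrm{Next}(X)$.

Apart from nested new requests, a new request costs $O(1)$ queue operations. In addition it costs $O(1)$ time for a term, and $O(\lambda)$ time for a context.

For the queues we use the structure of Pătraşcu and Thorup [11]. It maintains a set of $m$ integers under insertions, deletions and successor queries in time $O(1+\log m/\log W)$ per operation, where $W$ is the word length. Keys of $O(1)$ words increase this by a constant factor. For $\kappa=1$ ordinary binary heaps are sufficient.

### 4.3 Term output

A *cell* consists of an equality $f(v_1,\dots,v_r)=v_0$ and *members* $Y_0,\dots,Y_r$. Here $Y_0$ is a context for $v_0$, each other $Y_q$ is a term of value $v_q$, and

$$\tilde f(w(Y_1),\dots,w(Y_r))\le\operatorname{cap}(Y_0).\tag{2}$$

Thus a cell is a solution $Y_0[f(Y_1,\dots,Y_r)]$ with one marked position.

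Let $Y_q^*$ be the object whose parts are all members except $Y_q$. It is a term if $q=0$ and a context otherwise, and it matches $Y_q$. The cell is *balanced* if

$$\gamma(Y_q)\le\gamma(Y_q^*)\qquad(q=0,\dots,r).\tag{3}$$

It is *strict at $q$* if this inequality is strict. By Lemma 8, the marked position is the centre exactly when the cell is balanced and strict at 0. So it suffices to generate all balanced cells. Note that their members are useful.

The *level* of a cell is the greatest index of a member. Each equality has at most one cell of level 1, and such a cell is balanced. For a cell of level $j>1$, define its *parent* by replacing every member of index $j$ with the preceding object in its list.

**Lemma 10.** *The parent of a balanced cell is a balanced cell of smaller level.*

*Proof.* Inequality (2) is preserved by A2, and the level falls. Let $P$ be the set of places where a member was replaced. Each new member has grade $\lceil(j-1)/\kappa\rceil$, and no member of the parent has a greater grade.

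If $P\ne\{q\}$, then in the parent $Y_q^*$ has a new member as a part, and (3) follows from Lemma 7(iii). If $P=\{q\}$, then $Y_q^*$ is unchanged and the grade of $Y_q$ has not grown. □

The algorithm first prints the solutions of rank at most $\kappa$, using $\mathrm{Next}$. It then treats the balanced cells in order of level, starting with those of level 1. It keeps one waiting list for each level, and stops when no cell is waiting. A cell is treated in three steps.

**Step 1.** For each $q$, decide whether the cell is strict at $q$. Put $c=\gamma(Y_q)$.

- If $q\ge1$, tabulate the first $c$ contexts for $v_q$. They exist and are useful by (3). The cell is strict at $q$ exactly when the $c$th of them does not have the name of $Y_q^*$.
- If $q=0$, compute the key of $Y_0^*$. Extend the table of terms of value $v_0$ for as long as it has fewer than $\kappa c$ entries and its last entry precedes $Y_0^*$. Each such last entry matches $Y_0$ and has grade at most $c$, so it is useful. The cell is strict at 0 exactly when entry $\kappa c$ is then present and precedes $Y_0^*$.

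**Step 2.** If the cell is strict at 0, print it.

**Step 3.** For every nonempty $P\subseteq\{0,\dots,r\}$, replace the members in the places $P$ by their successors, if these exist. Put the result on the waiting list of its level if all of the following hold:

- its members of greatest index are exactly those in the places $P$;
- it satisfies (2);
- if $P=\{q\}$, then the grade of member $q$ has not grown, or the treated cell is strict at $q$.

The first two conditions say that the result is a cell whose parent is the treated cell. For $P\ne\{q\}$ it satisfies (3) at $q$, because $Y_q^*$ has a member of greatest grade as a part. For $P=\{q\}$, inequality (3) at $q$ is equivalent to the third condition, because a grade grows by at most one.

Step 3 therefore produces exactly the balanced cells with the given parent. By Lemma 10, every balanced cell is treated once. By Lemma 8, every solution is printed once. Apart from extending the tables, treating a cell takes constant time.

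For compact output, each table entry is printed as a definition, after those of its parts. A cell is printed as its equality together with the ranks of its members. From this record and the tables, the solution $t$ can be written out in time $O(|t|)$ by building the tree from the marked position outwards.

### 4.4 Running time

Consider the moment when $t_{i+1}$ is printed or, if $i=N$, when the algorithm stops. Let $j$ be the level of the last cell taken up, with $j=1$ if there is none. Put $J=\lceil j/\kappa\rceil$. Let $h_v$ be the number of useful contexts for $v$ of grade at most $J$.

**Lemma 11.** $\sum_v h_v^2=O(n+H_i/\kappa)$.

*Proof.* Let $h_v\ge3$. The context of rank $h_v$ for $v$ matches a term of grade at least $h_v$. Hence there are $\kappa$ terms of value $v$ in each of the grades $1,\dots,h_v-1$, and they all match the first $h_v$ contexts. This gives

$$\kappa(h_v-1)(h_v-2)/2$$

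matching pairs $(C,t)$ with $\gamma(C)<\gamma(t)\le J-1$.

Each pair is a solution with a marked heavy position. The centre of that solution lies at or below the mark. By Lemma 7(iii) and the definition of a heavy position, all members of the cell at the centre have grade at most $J-1$. The level of this cell is at most $\kappa(J-1)<j$, so the solution is one of $t_1,\dots,t_i$.

Different pairs, for the same or different $v$, give different marked solutions. By Lemma 8, the number of heavy positions in a solution is at most its depth. So there are at most $H_i$ pairs in all, and the lemma follows. □

A useful term of grade $c$ matches the context of rank $c$, which is then useful too. So at most $\kappa h_v$ useful terms of value $v$ have grade at most $J$. By (∗), all requests so far have concerned useful objects of grade at most $J$. Thus, for each $v$, at most $\kappa h_v$ new requests were made for terms, and at most $h_v$ for contexts. The queues of $v$ have size $O(\kappa h_v)$. Since $\kappa\le W$, an operation on them costs $O(1+\log(h_v+1))$.

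At most $i+1$ treated cells were printed. A treated cell which is not strict at 0 satisfies $\gamma(Y_0)=\gamma(Y_0^*)\le J$. It is therefore determined by the useful term $Y_0^*$, and there are at most $\sum_v\kappa h_v$ such cells. The number of waiting lists used is $O(\kappa J)$, and $J\le1+\max_v h_v$. Altogether the time is

$$O\Big(|\mathcal K|\lambda+i+\sum_v\big(\lambda h_v+\kappa h_v\log(h_v+1)\big)\Big).\tag{4}$$

**Part (b).** Let $\kappa=1$. Lemma 11 and the Cauchy–Schwarz inequality give

$$\sum_v h_v=O(n+\sqrt{nH_i}\,).$$

If $h_v\le(l+1)^2$, then $\log(h_v+1)=O(\lambda)$. Otherwise $h_v\log(h_v+1)=O(h_v^2/(l+1))$. Since $H_i\le(l+1)i$, the terms of the second kind sum to $O(n+i)$. Now (4) gives the stated bound.

**Part (a).** Let $\kappa=\lambda$. The sum in (4) is $O(\lambda\sum_v h_v^2)=O(\lambda n+H_i)$. So, for some constant $c$, the record of $t_{i+1}$ or the report of the end is produced within

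$$c\,(|\mathcal K|\lambda+|t_1|+\dots+|t_i|)$$

steps. We apply the usual buffering (see, for example, [3]). Run the algorithm for $c|\mathcal K|\lambda$ steps, storing its records in a queue. Then write the solutions out in full, and advance the algorithm by $c$ steps for each symbol written. Every record is ready when it is needed, so the $i$th step takes time $O(|t_i|)$. Theorem 6 is proved. □

**Corollary 12.** *Given $\Delta\ge1$ and a bound $d$ on the depth of the solutions, they can be enumerated in compact form with step time $O(\Delta)$ and setup time*

$$O\big(|\mathcal K|\log l+nd\log^2 l/\Delta\big).$$

*For acyclic algebras one may take $d=n$.*

*Proof.* We have $\sqrt{nH_i}\,\log l\le nd\log^2l/\Delta+i\Delta$. Use Theorem 6(b) with the same buffering. □

This matches Corollary 3 up to the factor $\log^2l$. The next statement should be compared with Theorem 4: selecting the lightest solutions can be much cheaper than ordering them.

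**Corollary 13.** *In an acyclic algebra, a given number $R\le N$ of lightest solutions can be listed in compact form, unsorted and with ties broken arbitrarily, in time*

$$O\big((|\mathcal K|+n\sqrt R\,)\log^2l+R\log l\big).$$

*Proof.* By binary search find the least limit $l'$ which admits at least $R$ solutions. Each trial uses the algorithm of Theorem 6(b), which works for any smaller limit too, and is stopped after $R$ solutions. Print all solutions for the limit $l'-1$; let there be $R'<R$ of them.

Among the first $R$ solutions for the limit $l'$, at least $R-R'$ have weight exactly $l'$. To recognize them, use (1) to compute for each tabulated context also its capacity under the limit $l'-1$, taking $-1$ if none exists. Then test (2) with this capacity. Print $R-R'$ of the solutions so recognized. □

## 5 Synthesis from several examples

Now a solution must satisfy every example of a set $Q$. Theorem 5 of [1] states setup time $O(|\mathcal K|^{|Q|})$ and step time $O(|t_i|)$ for this problem. Its proof applies the one-example algorithm, which carries a factor $\log l$ in both bounds. Part (a) below supplies the stated step time, although the factor remains in the setup time.

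**Theorem 14.** *Let the signature and the number $|Q|$ be fixed.*

*(a) The solutions can be enumerated in full with setup time $O(|\mathcal K|^{|Q|}\log l)$ and step time $O(|t_i|)$.*

*(b) Given $\Delta\ge1$ and a bound $d$ on their depth, they can be enumerated in compact form with step time $O(\Delta)$ and setup time $O(|\mathcal K|^{|Q|}(\log l+d\log^2l/\Delta))$.*

*(c) Over the signature of Section 3.1 there are arbitrarily large algebras $\mathcal K$, each with a number $d=\Theta(|\mathcal K|^{|Q|})$, for which the following holds. On inputs over $\mathcal K$ with $l=O(d^2)$ and solutions of depth $O(d)$, a deterministic black-box algorithm with step time $\Delta$, where $1\le\Delta\le d/12$, needs setup time at least $d^2/(144\Delta)$ in the worst case.*

*Proof.* As in [1], the examples form a single example in the $|Q|$th direct power of $\mathcal K$. This power has $O(|\mathcal K|^{|Q|})$ elements and equalities and can be built in that time. Theorem 6(a) and Corollary 12 give (a) and (b).

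For (c), take $|Q|$ different large primes within a constant factor of each other. For each such prime $p$ take fresh elements $a,v_0,\dots,v_{p-1},y,b$, the example $(\langle a\rangle,b)$, and the equalities

$$s(a)=a,\qquad g(a)=v_0,\qquad f(v_k)=v_{(k+1)\bmod p},$$

$$s(v_{p-1})=y,\qquad s(y)=y,\qquad g(v_{p-1})=b,\qquad g(y)=b.$$

Let $d+1$ be the product of the primes, so that $d=\Theta(|\mathcal K|^{|Q|})$. The terms which satisfy all examples are $g\,s^jf^kg\,s^ix$ with $k\equiv d\pmod{d+1}$.

For $h\le d$, take the limit and the weight functions from the proof of Theorem 1. The limit forces $k=d$ and $i+j\le h-1$. So the solutions are the same as in that proof, and the arguments of Theorem 1 and Corollary 3 apply unchanged. □

Two questions remain open. For compact output, the upper and lower bounds differ by powers of $\log l$. Also, the tables and the buffer of our algorithm grow during the enumeration, whereas the algorithm of [1] stores only its graph and the current term. We do not know whether our step times are possible with so little memory.
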